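# A short proof of global and linear convergence of the conjugate gradient hybrid method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halilu, Majumder, Waziri and Ahmed introduced the conjugate gradient hybrid (CHCG) method for monotone equations with convex constraints. Their main theorem asserts that $\liminf_k\|F(a_k)\|=0$ when $F$ is nonexpansive, uniformly monotone and satisfies a local bound condition near a solution. This article gives a short direct proof which assumes only nonexpansiveness, uniform monotonicity and the existence of a solution. A reflection controls the search direction, and each iteration then lowers the squared distance to the solution by at least a fixed multiple of $\|F(a_k)\|^2$. Convergence of the residuals to zero and a global Q-linear rate follow at once. No boundedness lemma or argument by contradiction is needed. The proof also repairs a gap in the original descent lemma.

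*Keywords:* Monotone equations; Conjugate gradient parameter; Projection method; Global convergence; Linear convergence

## 1. Introduction

This article concerns the problem

$$F(a)=0,\qquad a\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is a nonempty closed convex set and $F:\mathbb R^n\to\mathbb R^n$ is monotone. We write $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(a_k)$.

Many derivative-free methods for (1) rest on the hyperplane technique of Solodov and Svaiter [8], which Wang et al. [10] adapted to convex constraints. A line search along a direction $d_k$ gives a trial point $r_k=a_k+s_k$. The iterate is then projected onto the hyperplane through $r_k$ with normal $F(r_k)$, and afterwards onto $\Omega$.

The CHCG method of Halilu et al. [3] is of this kind. Its main convergence result [3, Theorem 3.7] states that

$$\liminf_{k\to\infty}\|F_k\|=0 \tag{2}$$

for nonexpansive, uniformly monotone mappings satisfying a local bound condition near a solution. The proof uses four lemmas. They concern descent, termination of the line search, boundedness of $a_k$, $F_k$, $r_k$, $F(r_k)$ and $d_k$, and summability of $\|s_k\|^4$. A contradiction then gives (2). The proof of the descent lemma passes through an inequality that can fail, as Section 4 shows. We know of no other proof for this method.

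General frameworks for projection methods were given by Gonçalves and Menezes [2] and by Ou and Li [6]. The route through fourth powers and a contradiction is still in use, for instance in Hamiss et al. [4]. The analysis closest to ours is that of Jin et al. [5], who work within the framework of [6]. They prove convergence by contradiction for continuous monotone mappings. For Lipschitz, strongly monotone mappings, they show in the proof of their Theorem 4.3 that the projection step is contractive, by estimating the quotient $\|s_k\|^4/\|F(r_k)\|^2$. They take sufficient descent and a bound on $\|d_k\|/\|F_k\|$ as hypotheses. For CHCG, verifying descent is the main difficulty.

Our purpose is to prove (2) from the beginning, for any solvable problem (1) with $F$ nonexpansive and uniformly monotone. Two observations make the proof short.

- Written in unit vectors, the CHCG direction satisfies an angle condition with an absolute constant. This takes one reflection and the inequality $4qh\le(q+h)^2$, with no distinction of signs.
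- In the projection estimate we keep the term that is usually discarded, and discard the quotient that is usually kept. The denominator $\|F(r_k)\|^2$ then cancels, so no sequence has to be bounded.

The elementary tools are known. The reflection bound is the inequality of Richard [7], closely related to that of Buzano [1]. The line search argument is the usual backtracking one, adapted to the quadratic step of CHCG. The retained term comes from cocoercivity, whose use in convergence proofs is classical [11] and which also underlies the separating hyperplanes of [9]. Table 1 compares the proofs.

**Table 1.** Ingredients of the convergence proofs.

| Proof | Descent property | Boundedness of iterates | Fourth-power quotient | Contradiction |
|---|---|---|---|---|
| Halilu et al. [3], Theorem 3.7 | argued with a gap | ✓ | ✓ | ✓ |
| Jin et al. [5], Theorem 4.1 (weaker conditions on $F$) | assumed | ✓ | ✓ | ✓ |
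| Jin et al. [5], Theorem 4.3 | assumed | | ✓ | |
| This article, Theorem 3.5 | proved | | | |

Section 2 recalls the algorithm and Section 3 contains the whole proof. Section 4 gives an example and two remarks on which the proof does not depend. Section 5 concludes.

## 2. Preliminaries and algorithm

Let $P_\Omega(a)$ be the point of $\Omega$ nearest to $a$. We use the standard property

$$\|P_\Omega(a)-b\|\le\|a-b\|,\qquad a\in\mathbb R^n,\ b\in\Omega. \tag{3}$$

The direction of [3] is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-\theta_kF_k+\left(1-t_k\frac{y_{k-1}^Ts_{k-1}}{\|y_{k-1}\|^2}\right)\frac{y_{k-1}^TF_k}{y_{k-1}^Td_{k-1}}\,d_{k-1},
\qquad \theta_k=\frac{\|s_{k-1}\|^2}{y_{k-1}^Ts_{k-1}}, \tag{4}$$

where $s_{k-1}$ and $y_{k-1}$ are produced by the following algorithm.

**Algorithm 1 (CHCG [3]).**

**Input:** $a_0\in\mathbb R^n$, $\gamma_0>0$, $\xi>0$, $\sigma>0$, $\rho\in(0,1)$ and $t_k\in(1,2)$. Put $k=0$.

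**Step 1:** Stop if $F_k=0$. Otherwise form $d_k$.

**Step 2:** For $m=0,1,2,\dots$, put $\alpha=\xi\rho^m$ and $\mu=\alpha+\alpha^2\gamma_k$, until

$$-F(a_k+\mu d_k)^Td_k\ge\sigma\mu\|d_k\|^2. \tag{5}$$

Call the accepted values $\alpha_k$ and $\mu_k$. Put $s_k=\mu_kd_k$ and $r_k=a_k+s_k$.

**Step 3:** Put

$$a_{k+1}=P_\Omega\big(a_k-\lambda_kF(r_k)\big),\qquad \lambda_k=\frac{F(r_k)^T(a_k-r_k)}{\|F(r_k)\|^2}.$$

**Step 4:** Put $y_k=F(r_k)-F_k$ and $\gamma_{k+1}=\|y_k\|^2/(y_k^Ts_k)$. Increase $k$ by one and return to Step 1.

In [3], $\gamma_0=0.01$ and there are stopping tests with tolerance $10^{-10}$. Such tests only cut the sequence short. Since (2) is an asymptotic statement, we stop only at an exact zero.

## 3. Convergence analysis

**Assumption 3.1.**

(A0) Problem (1) has a solution $a^*$.

(A1) $\|F(a)-F(b)\|\le\|a-b\|$ for all $a,b\in\mathbb R^n$.

(A2) There is $c>0$ such that $(a-b)^T(F(a)-F(b))\ge c\|a-b\|^2$ for all $a,b\in\mathbb R^n$.

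**Remark 3.2.** Conditions (A1) and (A2) are those of [3]. Its local bound condition (A3) requires $\eta\operatorname{dist}(a,S)\le\|F(a)\|^2$ for $\|a-a^*\|\le\eta$, where $S$ is the solution set and $\eta>0$. The square appears to be a misprint, since under (A1) and (A2) this inequality fails whenever $0<\|a-a^*\|<\eta$.

We assume no version of (A3). We keep only (A0), which (A3) presupposes and the proof in [3] uses. It cannot be omitted, as $F(a)=a$ with $\Omega=[1,\infty)$ shows.

**Lemma 3.3.** *Let (A1) and (A2) hold. Suppose that Algorithm 1 has reached $a_k$ with $F_k\ne0$, and that $s_{k-1}\neq0$ if $k\ge1$. Then $\gamma_k>0$ and $d_k$ are well defined, and*

$$\|d_k\|\ge\tfrac12\|F_k\|,\qquad -F_k^Td_k\ge\tfrac16\|F_k\|\,\|d_k\|. \tag{6}$$

**Proof.** This is clear for $k=0$. Let $k\ge1$, $s=s_{k-1}$ and $y=y_{k-1}$. By (A2), $y^Ts>0$. Since $d_{k-1}$ is a positive multiple of $s$, both $\gamma_k>0$ and $d_k$ are defined. Put

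$$u=\frac{y}{\|y\|},\quad v=\frac{s}{\|s\|},\quad f=\frac{F_k}{\|F_k\|},\quad \ell=\frac{\|y\|}{\|s\|},\quad \kappa=u^Tv.$$

Then $\kappa\in(0,1]$, and $\ell\in(0,1]$ by (A1), so $\theta_k=1/(\ell\kappa)\ge1$. The second term of $d_k$ in (4) equals $(1-t_k\kappa/\ell)(u^TF_k)v/\kappa$. Hence, with $q=\ell-t_k\kappa$ and $h=2(u^Tf)(v^Tf)$,

$$d_k=-\theta_k\|F_k\|\big(f-q(u^Tf)v\big),\qquad -F_k^Td_k=\theta_k\|F_k\|^2\Big(1-\frac{qh}{2}\Big). \tag{7}$$

Both of the numbers

$$q+\kappa=\ell-(t_k-1)\kappa,\qquad \kappa-h=u^T\big(v-2(v^Tf)f\big) \tag{8}$$

lie in $[-1,1]$. The first is a difference of two numbers in $[0,1]$. The second is an inner product of unit vectors, because $v-2(v^Tf)f$ is a reflection of $v$. Therefore $|q|\le2$ and $|q+h|\le2$, so $qh\le(q+h)^2/4\le1$. Now (7) gives

$$-F_k^Td_k\ge\tfrac12\theta_k\|F_k\|^2,\qquad \|d_k\|\le3\theta_k\|F_k\|.$$

The first bound, with $\theta_k\ge1$ and the Cauchy–Schwarz inequality, gives the first part of (6). The two bounds together give the second part. □

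**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, the line search terminates and*

$$\|s_k\|\ge\delta\|F_k\|>0,\qquad\text{where }\ \delta=\min\Big\{\frac{\xi}{2},\ \frac{\rho^2}{6(1+\sigma)}\Big\}. \tag{9}$$

**Proof.** By (A1) and (6), for every $\mu>0$,

$$-F(a_k+\mu d_k)^Td_k\ge\tfrac16\|F_k\|\,\|d_k\|-\mu\|d_k\|^2.$$

Thus (5) holds whenever $6(1+\sigma)\mu\|d_k\|\le\|F_k\|$. The trial values of $\mu$ tend to zero, so the search terminates.

If the first trial is accepted, then $\mu_k\ge\xi$, and (6) gives $\|s_k\|\ge\xi\|F_k\|/2$. Otherwise the preceding trial value $\rho^{-1}\alpha_k+\rho^{-2}\alpha_k^2\gamma_k$ was rejected. That value is at most $\rho^{-2}\mu_k$, so $6(1+\sigma)\rho^{-2}\|s_k\|>\|F_k\|$. □

**Theorem 3.5.** *Let (A0)–(A2) hold. Then Algorithm 1 is well defined, and every iteration satisfies*

$$\|a_{k+1}-a^*\|^2\le\|a_k-a^*\|^2-2c\sigma\delta^2\|F_k\|^2. \tag{10}$$

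*Consequently, either the algorithm stops with $F_k=0$, or $\lim_{k\to\infty}\|F_k\|=0$. In particular, (2) holds for every infinite run.*

**Proof.** Suppose that the hypotheses of Lemma 3.3 hold at index $k$, and put $g=F(r_k)$. Multiplying (5) by $\mu_k$ gives $g^T(a_k-r_k)\ge\sigma\|s_k\|^2>0$. So $g\ne0$, the point $a_{k+1}$ is defined, and

$$\lambda_k\|g\|^2=g^T(a_k-r_k)\ge\sigma\|s_k\|^2. \tag{11}$$

Since $s_k\neq0$, the hypotheses hold again at index $k+1$ unless $F_{k+1}=0$. By induction the algorithm is well defined.

As $F(a^*)=0$, conditions (A2) and (A1) give $g^T(r_k-a^*)\ge c\|r_k-a^*\|^2\ge c\|g\|^2$. Adding the equality in (11) yields $g^T(a_k-a^*)\ge(\lambda_k+c)\|g\|^2$. By (3) and (11),

$$\begin{aligned}
\|a_{k+1}-a^*\|^2&\le\|a_k-a^*-\lambda_kg\|^2\\
&\le\|a_k-a^*\|^2-\lambda_k^2\|g\|^2-2c\lambda_k\|g\|^2\\
&\le\|a_k-a^*\|^2-2c\sigma\|s_k\|^2.
\end{aligned} \tag{12}$$

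With (9), this proves (10). Summing (10) gives $2c\sigma\delta^2\sum_k\|F_k\|^2\le\|a_0-a^*\|^2$. Hence $\|F_k\|\to0$ in every infinite run. □

The same inequality gives the rate asserted in [3, Theorem 3.8], with an explicit factor valid from the first iteration.

**Theorem 3.6.** *Let (A0)–(A2) hold. Then $a^*$ is the only zero of $F$, and every iteration of Algorithm 1 satisfies*

$$\|a_{k+1}-a^*\|^2\le(1-2c^3\sigma\delta^2)\,\|a_k-a^*\|^2,\qquad 0<2c^3\sigma\delta^2<1.$$

**Proof.** By (A2) and the Cauchy–Schwarz inequality, $\|F(a)\|\ge c\|a-a^*\|$ for all $a$. This gives uniqueness, and substituting it into (10) gives the estimate. Finally, $c\le1$ by (A1), while $\delta<1/6$ and $\sigma\delta<1/6$ by (9). □

## 4. An example and remarks

The proof of [3, Lemma 3.3] passes through the inequality

$$F_k^Td_k\le-\theta_k\|F_k\|^2. \tag{13}$$

Its derivation replaces $t_k$ by $1/c$ and does not account for the sign of $(y_{k-1}^TF_k)(F_k^Td_{k-1})$. The next example shows that (13) can fail with the parameter values used in [3, Section 4.1].

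**Example 4.1.** Take $\xi=1/2$, $\gamma_0=0.01$, $t_k=6/5$, any admissible $\rho$ and $\sigma$, and

$$F(a)=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}a,\qquad \Omega=\mathbb R\times\{0\},\qquad a_0=(1,0)^T.$$

Here $F$ is a rotation, and (A0)–(A2) hold with $a^*=0$ and $c=3/5$. By (3) and the Cauchy–Schwarz inequality,

$$\|a_1-a_0\|\le\lambda_0\|F(r_0)\|\le\|s_0\|=\mu_0\le0.5025.$$

So $a_1\in\Omega$ is a positive multiple of $a_0$. In the notation of Lemma 3.3 with $k=1$, we get $f=-v$, $\ell=1$, $\kappa=3/5$, $q=7/25$ and $h=6/5$. By (7),

$$F_1^Td_1=-\tfrac{104}{125}\,\theta_1\|F_1\|^2>-\theta_1\|F_1\|^2.$$

**Remark 4.2.** The weaker inequality $F_k^Td_k\le-\|F_k\|^2$, which [3] deduces from (13), is nevertheless true under the hypotheses of Lemma 3.3. By (8), the point $(q,h)$ lies in the square $|q+\kappa|\le1$, $|h-\kappa|\le1$. The bilinear function $qh$ attains its maximum over this square at a corner, so $qh\le1-\kappa^2$. Then (7) gives

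$$-F_k^Td_k\ge\frac{1+\kappa^2}{2\ell\kappa}\|F_k\|^2\ge\|F_k\|^2.$$

**Remark 4.3.** Suppose that (A0) and (A1) hold and that $F$ is merely monotone. Suppose also that $y_k^Ts_k>0$ at every iteration, without which (4) is undefined. Then $\sum_k\|F_k\|^2$ is still finite.

Indeed, Lemmas 3.3 and 3.4 use (A2) only to obtain this positivity, and the first two lines of (12) hold with $c=0$. By (A1) and (9), $\|g\|\le\|F_k\|+\|s_k\|\le(1+1/\delta)\|s_k\|$. Hence (11) and (9) give

$$\lambda_k\|g\|\ge\frac{\sigma\delta^2}{1+\delta}\|F_k\|,$$

and summing the second line of (12) proves the claim.

## 5. Conclusion

For a solvable problem with a nonexpansive, uniformly monotone mapping, convergence of the CHCG method follows from three short estimates: the direction bounds (6), the step bound (9) and the distance decrease (12). They give the main theorem of [3] with a full limit in place of the lower limit and without the local bound condition. They also give a global Q-linear rate with an explicit factor, which we have not tried to optimize.
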